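# Short Proofs for Ranking Sets of Objects: The Preservation Theorem and 84 Impossibilities

Claude

*Autonomous unpublished manuscript*

## Abstract

The Preservation Theorem of Geist and Endriss says that existentially set-guarded axioms for ranking sets of objects remain true in subset-consistent substructures. For such axioms, an impossibility on a small domain therefore extends to all larger domains. We prove the theorem in its full generality from a single observation: when such an axiom is written out propositionally, shrinking the domain only deletes conjuncts. Geist and Endriss combined their theorem with a SAT solver to obtain 84 impossibility theorems. We prove these impossibilities, as restated in our Table 1, by hand from three short lemmas and a symmetry, with the same bounds on the number of objects. We do not re-prove that the list is minimal or exhaustive.

## 1. Introduction

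The theory of *ranking sets of objects* asks what an agent's preferences over single objects should imply about her preferences over nonempty sets of them (Barberà, Bossert, & Pattanaik, 2004). Plausible answers often conflict. Most famously, no weak order on sets satisfies both dominance and independence once there are six objects (Kannai & Peleg, 1984).

Building on work of Tang and Lin (2009), Geist and Endriss (2011) automated the search for such conflicts. Their main theorem, the *Preservation Theorem*, identifies a syntactic class of axioms for which it suffices to examine one small domain. They translated the small instances into propositional logic, and about a day of SAT solving produced 84 impossibility theorems. Endriss (2020) later took a similar approach to matching.

Their proof of the Preservation Theorem strengthens the claim to formulas under assignments. It then carries truth from one structure to the other by induction, with a case for each formation rule and a witness to be transferred in the existential case. The shortest earlier proof we know is the classical version of this induction, which shows that $\Sigma$-formulas persist under outer extensions (Feferman & Kreisel, 1966; Feferman, 1968). The Preservation Theorem is a two-sorted contrapositive of that fact.

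In this paper we show that the propositional translation, which the method needs anyway, already proves the theorem. Only one translation rule mentions the domain, and that rule produces a conjunction. The case analysis and the transfer of witnesses are thus replaced by the monotonicity of "and" and "or". The translation itself is not ours. It is known as *grounding* (e.g., Wittocx, Mariën, & Denecker, 2010), and Geist and Endriss apply it to individual axioms in their Section 4. The reason why guards help, namely that a set keeps its members in a substructure, is also the same as in the earlier proofs. Measured against the classical induction, which is already short, the saving is therefore modest.

The saving is larger for the applications, where we dispense with the solver altogether. Here the closest earlier work consists of the arguments of Kannai and Peleg (1984) and Barberà and Pattanaik (1984), and the manual proof of Impossibility No. 16 by Geist and Endriss. We indicate where we use them. Geist and Endriss report that Geist (2010) proves a further selection of the 84 results by hand. We have not compared our arguments with that thesis, and individual steps may coincide.

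Section 2 fixes notation. Section 3 contains the entire proof of the Preservation Theorem and its corollary. Section 4, which is independent of Section 3, proves the impossibilities, and Section 5 concludes. Appendix A states the axioms.

## 2. Ranking Sets of Objects

Let $X$ be a set of objects with a linear order $\dot{\geq}$, whose strict part is $\dot{>}$. Let $\succeq$ be a binary relation on $\mathcal X=2^X\setminus\{\emptyset\}$. We write $A\succ B$ if $A\succeq B$ and $B\not\succeq A$. We assume transitivity or completeness of $\succeq$ only where we say so.

An *axiom* is a requirement on these relations. A list of axioms is *impossible from size $n$* if no relation $\succeq$ satisfies all of them for any linearly ordered $X$ with $|X|\geq n$.

## 3. Reduction of Impossibilities to Small Instances

We first recall the definitions of Geist and Endriss. We then write out their formulas propositionally and read off the theorem.

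### 3.1 Many-Sorted Logic for Set Preferences

The language MSLSP is first-order, with a sort $\varepsilon$ for elements and a sort $\sigma$ for sets. Its relation symbols are $\in$, $\dot{\geq}$, $\succeq$, $\subseteq$, disjoint, evencard and equalcard. Its function symbols are $\cup$, $\{\cdot\}$ and replaceInBy, the last being intended as $(a,A,b)\mapsto(A\setminus\{a\})\cup\{b\}$.

As usual, $\mathfrak A$ is a *substructure* of $\mathfrak B$ if its domains are contained in those of $\mathfrak B$ and its functions and relations are the restrictions of those of $\mathfrak B$.

**Definition 1.** A *structure for set preferences* is a structure $\mathfrak M$ in which $\mathrm{dom}_\sigma(\mathfrak M)\subseteq 2^{\mathrm{dom}_\varepsilon(\mathfrak M)}$ and $\in$ is actual membership. A substructure of it is *subset-consistent* if it is again a structure for set preferences.

The domains may be infinite, and the other symbols may be interpreted arbitrarily.

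**Definition 2.** The *existentially set-guarded* (ESG) formulas are generated from the quantifier-free formulas by $\wedge$, $\vee$, universal quantification of either sort, and guarded quantification $\exists_\varepsilon y\,(y\in t\wedge\psi)$. Here $t$ is a term of sort $\sigma$ not containing $y$.

### 3.2 Conversion to Propositional Logic

Let $\mathfrak M$ be a structure for set preferences and $\varphi$ an ESG sentence. Working from the outside in, expand the quantifiers of $\varphi$ by the rules

$$\forall_s y\,\psi(y)\ \rightsquigarrow\ \bigwedge_{b\,\in\,\mathrm{dom}_s(\mathfrak M)}\psi(b),
\qquad\qquad
\exists_\varepsilon y\,(y\in t\wedge\psi(y))\ \rightsquigarrow\ \bigvee_{b\,\in\,t^{\mathfrak M}}\psi(b).$$

When a guard $t$ is reached, its variables have already been replaced by members of $\mathfrak M$, so it has a value $t^{\mathfrak M}$. Finally, replace the instances of the quantifier-free parts of $\varphi$ by their truth values in $\mathfrak M$.

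The result is the *grounding* $G_{\mathfrak M}(\varphi)$. It is an expression of finite depth, built from truth values by conjunctions and disjunctions alone. These may be infinite or empty.

The first rule is the truth condition for $\forall_s$. The second is the truth condition for the guarded quantifier, because $\in$ is membership and $t^{\mathfrak M}\subseteq\mathrm{dom}_\varepsilon(\mathfrak M)$. So $\mathfrak M\models\varphi$ says precisely that $G_{\mathfrak M}(\varphi)$ is true.

**Example 1.** The dominance axiom (GF1) is the ESG sentence

$$\forall_\sigma A\,\forall_\varepsilon x\,\big[\exists_\varepsilon a\,(a\in A\wedge\neg\, x\mathrel{\dot>}a)\ \vee\ A\cup\{x\}\succ A\big].$$

With square brackets now denoting truth values, its grounding over $X$ is

$$\bigwedge_{A\in\mathcal X}\ \bigwedge_{x\in X}\Big(\bigvee_{a\in A}[\neg\, x\mathrel{\dot>}a]\ \vee\ [A\cup\{x\}\succ A]\Big).$$

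Removing an object from $X$ deletes some of these clauses and leaves the others untouched.

### 3.3 Preservation Theorem and Universal Reduction Step

**Theorem 1** (Preservation Theorem; Geist and Endriss, 2011). *Let $\mathfrak A$ be a subset-consistent substructure of a structure for set preferences $\mathfrak B$. Every ESG sentence $\varphi$ true in $\mathfrak B$ is true in $\mathfrak A$.*

*Proof.* Ground $\varphi$ in both structures. On arguments from $\mathfrak A$ they have the same functions and relations, so they give the same set to each guard and the same truth value to each quantifier-free part. The only step that differs is the expansion of $\forall_s$, where $\mathfrak A$ omits the conjuncts indexed by $\mathrm{dom}_s(\mathfrak B)\setminus\mathrm{dom}_s(\mathfrak A)$. Hence $G_{\mathfrak A}(\varphi)$ is $G_{\mathfrak B}(\varphi)$ with some conjuncts deleted. Since conjunction and disjunction are monotone, deleting conjuncts keeps a true expression true. □

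In the corollary, all symbols other than $\dot\geq$ and $\succeq$ have their intended meanings. An axiom is *ESG-equivalent* if it agrees with some ESG sentence on all structures for set preferences.

**Corollary 1** (Universal Reduction Step). *Let $\Gamma$ be a set of ESG or ESG-equivalent axioms. If no relation $\succeq$ satisfies $\Gamma$ over any linearly ordered set of exactly $n$ objects, then $\Gamma$ is impossible from size $n$.*

*Proof.* Suppose $\Gamma$ holds over $X$, and take $Y\subseteq X$ with $|Y|=n$. The objects and nonempty subsets of $Y$ are closed under the three functions, and the auxiliary relations keep their intended meanings on them. They thus form a subset-consistent substructure, in which $Y$ is linearly ordered. By Theorem 1 it satisfies $\Gamma$, a contradiction. □

## 4. The Impossibility Theorems by Hand

We write sets as strings, so that $135$ is $\{1,3,5\}$ and $aDe$ is $\{a\}\cup D\cup\{e\}$. The numerals $1,2,\dots$ denote distinct objects listed from better to worse. So do the letters $a,\dots,f$, and so do $x,y,z$. We shorten topIND, botIND, disIND and intIND to top, bot, dis and int.

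### 4.1 Approach

Reversing both $\dot\geq$ and $\succeq$ turns each statement into its *dual*, which we mark with a star. This is the familiar symmetry between the min-max and max-min orderings (Bossert, Pattanaik, & Xu, 2000). It exchanges GF1 with GF2, SUAv with SUAp, STopMon with SBotMon, and top with bot. It fixes the other axioms of Appendix A except MC, whose dual is

$$(\mathrm{MC}^*)\qquad A\succeq B\ \Rightarrow\ A\succeq A\cup B.$$

Every result below therefore also holds in dual form. We use five auxiliary properties, each required for all $x\mathrel{\dot>}y\mathrel{\dot>}z$ (for S, all $x\mathrel{\dot>}y$):

$$(\mathrm U)\ xyz\succeq xz,\qquad(\mathrm U^*)\ xz\succeq xyz,\qquad(\mathrm P)\ yz\not\succeq xz,\qquad(\mathrm P^*)\ xz\not\succeq xy,\qquad(\mathrm S)\ y\not\succeq x.$$

Property S is self-dual. We use the following immediate implications without comment:

- strictIND implies IND, which implies top, bot and dis.
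- GF implies SDom, which implies S if $\succeq$ is transitive.
- STopMon implies P, and SBotMon implies P\*.

**Lemma 1.** *Let $\succeq$ be transitive. Then:*

1. *top, together with GF1 or SDom, implies U;*
2. *MC and SUAv imply U;*
3. *MC, COMPL and P\* imply U;*
4. *GF1 and U\* imply STopMon;*
5. *EXT and strictIND imply STopMon;*
6. *GF1 and MC\* imply P and S.*

*Proof.* (1) Add $x$ to $yz\succ z$. (2) Apply MC to $y\succeq xz$. (3) Apply MC to $xy\succeq xz$. (4) We have $xz\succeq xyz\succ yz$. (5) Add $z$ to $x\succ y$. (6) From $yz\succeq xz$ we would get $yz\succeq xyz$, and from $y\succeq x$ we would get $y\succeq xy$. Both violate GF1. □

The next lemma isolates the central step of Kannai and Peleg (1984). It is also the core of the manual proof given by Geist and Endriss.

**Lemma 2.** *Let $\succeq$ be transitive and satisfy U, P, and one of bot and dis. Then $b\not\succ ac$ whenever $a\mathrel{\dot>}b\mathrel{\dot>}c\mathrel{\dot>}d$.*

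*Proof.* Otherwise $bd\succeq acd\succeq ad$, contrary to P. □

The third lemma plays the same role for intermediate independence.

**Lemma 3.** *Let $\succeq$ be transitive and satisfy GF1, bot and int. Let $a\mathrel{\dot>}b\mathrel{\dot>}e\mathrel{\dot>}f$, and let $D$ be a finite nonempty set of objects strictly between $b$ and $e$. If $be\succ aDe$, then MC\* fails and $ae\not\succ abDe$.*

*Proof.* Repeated use of GF1 gives $De\succ e$. By int, $aDef\succeq aef$ and $bDef\succeq bef$. Adding $f$ to $be\succ aDe$ now yields

$$bef\succeq aDef\succeq aef.\tag{1}$$

MC\* would turn this into $bef\succeq abef$, contrary to GF1. If $ae\succ abDe$, then $aef\succeq abDef\succ bDef\succeq bef$, contrary to (1). □

### 4.2 Results

**Theorem 2.** *Each of the following lists, and its dual, is impossible from the stated size.*

*For arbitrary relations:*

- **(a)** *SUAv and SUAp, from size 3.*
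- **(b)** *SDom and strictIND, from size 3.*
- **(c)** *GF2, strictIND, MC and one of COMPL, EXT, SUAv and SBotMon, from size 3; also GF2, strictIND, MC and STopMon, from size 4.*

*For transitive relations:*

- **(d)** *SUAv, U, P and (bot or dis), from size 4.*
- **(e)** *SUAv, U, GF1 and (bot or dis), from size 5.*
- **(f)** *SUAv, strictIND and MC, from size 6; from size 5 if COMPL or SBotMon is added.*
- **(g)** *SUAv, GF1, bot and int, from size 7; from size 6 if STopMon or MC\* is added.*

*For complete and transitive relations:*

- **(h)** *S, U, U\*, P, P\*, (bot or dis) and (top or dis), from size 6.*
- **(i)** *S, U\*, GF1, bot, dis, int and (SBotMon or GF2), from size 8.*

*Proof.* **(a)** The axioms give $2\succ13$ and $13\succ2$.

**(b)** This is the argument of Barberà and Pattanaik (1984). From $1\succ12$ we get $13\succ123$, and from $23\succ3$ we get $123\succ13$.

**(c)** GF2 gives $12\succ123$ and, as in (b), $13\succ123$. So MC excludes each of $12\succeq13$, $13\succeq12$ and $2\succeq13$. But COMPL gives one of the first two, SBotMon gives the first, and SUAv gives the third. EXT gives the first on adding $1$ to $2\succ3$.

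With four objects, STopMon gives $24\succ34$. Hence $124\succ134$, and $1234\succeq134$ by MC. Yet adding $4$ to $13\succ123$ gives $134\succ1234$.

**(d)** SUAv gives $2\succ13$, contrary to Lemma 2.

**(e)** Adding $5$ to $2\succ13$ and to $3\succ24$ produces the cycle $25\succeq135\succ35\succeq245\succeq25$.

**(f)** Property U holds by Lemma 1(2). For any $a,b,c,d$, adding $d$ to $b\succ ac$ and $a$ to $c\succ bd$ gives

$$bd\succ acd\succeq ad\qquad\text{and}\qquad ac\succ abd\succeq ad.$$

With six objects we thus have $46\succ36$ and $13\succ14$, and so both $146\succ136$ and $136\succ146$. With five objects and SBotMon we have $35\succ25$ and $12\succ13$, and so both $135\succ125$ and $125\succ135$.

With five objects and COMPL, apply strictIND to $4\succ35$, to $2\succ13$, and twice to $3\succ24$. This gives $14\succ135$, $25\succ135$ and $135\succ1245$. But COMPL and MC require $1245\succeq14$ or $1245\succeq25$.

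**(g)** Take six objects $a,\dots,f$. Adding $e$ to $b\succ ac$ and to $c\succ ad$ gives

$$be\succeq ace\succ ce\succeq ade.$$

By Lemma 3 with $D=\{d\}$, MC\* fails and $ae\not\succ abde$. Applying int to $c\succ bd$ gives $ace\succeq abde$, so $be\succeq abde$. Hence $ae\not\succ be$, and STopMon fails too.

If there are seven objects, choose $a,\dots,f$ below some object $o$. Then $a\succ ob$ gives $ae\succeq obe\succ be$, a contradiction.

**(h)** We follow Kannai and Peleg. Lemma 2 on $2,3,5,6$ gives $3\not\succ25$, and its dual on $1,2,4,5$ gives $25\not\succ4$. By completeness $4\succeq25\succeq3$, contrary to S.

**(i)** By S and completeness, $x\succ y$ whenever $x\mathrel{\dot>}y$. STopMon holds by Lemma 1(4). We claim that

$$\text{no nonempty }D\subseteq\{5,6\}\text{ satisfies both }4\succ2D\text{ and }4\succ23D.\tag{2}$$

Otherwise STopMon and bot would give $37\succ47\succeq2D7$ and $27\succ47\succeq23D7$. This contradicts Lemma 3 with $(a,b,e,f)=(2,3,7,8)$.

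If $5\succeq26$, then $4\succ26\succeq236$, contrary to (2). So $26\succ5$, and U\* and dis give $16\succeq126\succeq15$. This refutes SBotMon, so GF2 holds.

If $4\succeq25$, then $4\succeq25\succ256$ and $4\succeq25\succeq235\succ2356$, again contrary to (2). So $25\succ4$, and hence $15\succeq125\succeq14$. Finally, $45\succ5\succ6$ gives $145\succeq16$ by dis. We obtain the cycle

$$16\succeq15\succeq14\succ145\succeq16.\qquad\square$$

**Corollary 2.** *Each of the 84 lists of axioms in Table 1 is impossible from the size shown.*

*Proof.* Apply the items of Lemma 1 in the last column from left to right, skipping any whose conclusion is already assumed. Then apply the indicated part of Theorem 2. The lists numbered in the second column follow by duality. □

| No. | Dual No. | Size | Axioms | Thm. 2 | Lemma 1 |
|---|---|---|---|---|---|
| | | | ***Arbitrary relations*** | | |
| 2 | | 3 | SUAv, SUAp | a | |
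| 1, 3 | | 3 | strictIND, SDom / GF | b | |
| 4–7 | | 3 | GF2, strictIND, MC, COMPL / EXT / SUAv / SBotMon | c | |
| 8 | | 4 | GF2, strictIND, MC, STopMon | c | |
| | | | ***With TRANS*** | | |
| 9, 28 | 12, 30 | 4 | SUAv, GF, IND / top+bot | d | 1, 1\*, 4 |
| 10, 29 | 13, 31 | 4 | SUAv, SDom, GF1, IND / top+bot | d | 1, 1\*, 4 |
| 11 | 14 | 4 | SUAv, EXT, GF1, strictIND | d | 1, 5 |
| 15, 17, 32, 38 | 18, 20, 34, 36 | 4 | SUAv, GF1, STopMon, IND / strictIND / top+bot / top+dis | d | 1 |
| 16, 33, 39 | 19, 35, 37 | 4 | SUAv, SDom, STopMon, IND / top+bot / top+dis | d | 1 |
| 21 | | 4 | SUAv, MC, EXT, strictIND | d | 2, 5 |
| 24–27 | | 4 | SUAv, MC, STopMon, IND / strictIND / bot / dis | d | 2 |
| 40, 41 | | 4 | SUAv, MC, GF1, bot, GF2 / SDom | d | 2, 1\*, 4 |
| 22, 23, 42, 43 | | 4 | SUAp, MC, GF2, IND / strictIND / bot+top / bot+dis | d\* | 1\*, 6\* |
| 44, 45, 48, 51 | 46, 47, 49, 50 | 5 | SUAv, GF1, IND / strictIND / top+bot / top+dis | e | 1 |
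| 54, 55 | | 5 | SUAv, GF1, MC, bot / dis | e | 2 |
| 52, 53 | | 5 | SUAv, strictIND, MC, COMPL / SBotMon | f | |
| 56 | | 6 | SUAv, strictIND, MC | f | |
| 62, 63 | 65, 66 | 6 | SUAv, GF1, bot, int, GF2 / SDom | g | 1\*, 4 |
| 64 | 67 | 6 | SUAv, GF1, bot, int, STopMon | g | |
| 69 | | 6 | SUAp, GF2, top, int, MC | g\* | |
| 78 | 79 | 7 | SUAv, GF1, bot, int | g | |
| | | | ***With TRANS and COMPL*** | | |
| 57, 61 | | 6 | GF, IND / top+bot | h | 1, 1\*, 4, 4\* |
| 58, 70 | 59, 71 | 6 | SDom, GF2, STopMon, IND / top+bot | h | 1, 1\*, 4\* |
| 60, 72 | | 6 | SDom, STopMon, SBotMon, IND / top+bot | h | 1, 1\* |
| 68, 73, 75 | | 6 | MC, GF2, STopMon, IND / bot+top / bot+dis | h | 1\*, 6\*, 3 |
| 74 | | 6 | MC, GF, bot, dis | h | 1\*, 4, 6\*, 3 |
| 76, 77 | | 6 | MC, SDom, SBotMon, bot, dis, GF1 / STopMon | h | 1\*, 4, 3 |
| 80 | 81 | 8 | GF, bot, dis, int | i | 1\* |
| 82 | 83 | 8 | SDom, GF1, SBotMon, bot, dis, int | i | 1\* |
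| 84 | | 8 | MC, GF2, STopMon, top, dis, int | i\* | 6\*, 3 |

Table 1: The 84 impossibilities. Slashes separate the alternatives for the last entry of a list, in the order of the numbers.

*Remark.* The numbering follows Table 1 of Geist and Endriss. In the electronic copy available to us, many check marks in that table are displaced. For example, rows 7 and 8 carry identical marks, and rows 19, 26 and 28 disagree with the accompanying text. We restored such rows from the text, duality and the neighbouring rows, and could not check them against the printed table. Corollary 2 asserts exactly the lists shown here, and its proof does not depend on the numbering.

## 5. Conclusion

The Preservation Theorem holds because the grounding of an ESG sentence only loses conjuncts on passing to a subset-consistent substructure. One construction thus serves both to produce the propositional instances and to justify the reduction to small domains.

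The 84 impossibilities of Table 1 reduce to nine short arguments, which need neither the reduction nor a solver. Geist and Endriss also found that their impossibilities are minimal, and that their 20 axioms yield no other minimal ones on up to eight objects. Those two findings require the construction of models, and for them we have no substitute for their computation.

## Appendix A. List of Axioms

These are the axioms of Geist and Endriss (2011) that we use. Each is required for all $A,B,C\in\mathcal X$ and all $x,y,z\in X$. In this appendix the letters carry no implicit order. GF is the conjunction of GF1 and GF2.

| Axiom | Statement |
|---|---|
| COMPL | $A\neq B\Rightarrow(A\succeq B$ or $B\succeq A)$ |
| TRANS | $A\succeq B\succeq C\Rightarrow A\succeq C$ |
| EXT | $x\mathrel{\dot\geq}y\Leftrightarrow\{x\}\succeq\{y\}$ |
| GF1 | $A\cup\{x\}\succ A$ if $x$ is strictly above all members of $A$ |
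| GF2 | $A\succ A\cup\{x\}$ if $x$ is strictly below all members of $A$ |
| SDom | $x\mathrel{\dot>}y\Rightarrow\{x\}\succ\{x,y\}\succ\{y\}$ |
| IND | $A\succ B\Rightarrow A\cup\{x\}\succeq B\cup\{x\}$, for $x\notin A\cup B$ |
| strictIND | $A\succ B\Rightarrow A\cup\{x\}\succ B\cup\{x\}$, for $x\notin A\cup B$ |
| topIND | IND for $x$ strictly above all members of $A\cup B$ |
| botIND | IND for $x$ strictly below all members of $A\cup B$ |
| disIND | IND for disjoint $A$ and $B$ |
| intIND | $A\succ B\Rightarrow A\cup\{x,y\}\succeq B\cup\{x,y\}$, for $x$ strictly above and $y$ strictly below all members of $A\cup B$ |
| SUAv | $x\mathrel{\dot>}y\mathrel{\dot>}z\Rightarrow\{y\}\succ\{x,z\}$ |
| SUAp | $x\mathrel{\dot>}y\mathrel{\dot>}z\Rightarrow\{x,z\}\succ\{y\}$ |
| STopMon | $x\mathrel{\dot>}y\mathrel{\dot>}z\Rightarrow\{x,z\}\succ\{y,z\}$ |
| SBotMon | $x\mathrel{\dot>}y\mathrel{\dot>}z\Rightarrow\{x,y\}\succ\{x,z\}$ |
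| MC | $A\succeq B\Rightarrow A\cup B\succeq B$ |

## References

Barberà, S., Bossert, W., & Pattanaik, P. K. (2004). Ranking sets of objects. In *Handbook of Utility Theory*, Vol. 2, pp. 893–977. Kluwer.

Barberà, S., & Pattanaik, P. K. (1984). Extending an order on a set to the power set: Some remarks on Kannai and Peleg's approach. *Journal of Economic Theory*, 32, 185–191.

Bossert, W., Pattanaik, P. K., & Xu, Y. (2000). Choice under complete uncertainty: Axiomatic characterizations of some decision rules. *Economic Theory*, 16, 295–312.

Endriss, U. (2020). Analysis of one-to-one matching mechanisms via SAT solving: Impossibilities for universal axioms. In *Proceedings of AAAI-2020*, pp. 1918–1925.

Feferman, S. (1968). Persistent and invariant formulas for outer extensions. *Compositio Mathematica*, 20, 29–52.

Feferman, S., & Kreisel, G. (1966). Persistent and invariant formulas relative to theories of higher order. *Bulletin of the American Mathematical Society*, 72, 480–485.

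Geist, C. (2010). *Automated search for impossibility theorems in choice theory: Ranking sets of objects*. Master's thesis MoL-2010-02, ILLC, University of Amsterdam.

Geist, C., & Endriss, U. (2011). Automated search for impossibility theorems in social choice theory: Ranking sets of objects. *Journal of Artificial Intelligence Research*, 40, 143–174. arXiv:1401.3866.

Kannai, Y., & Peleg, B. (1984). A note on the extension of an order on a set to the power set. *Journal of Economic Theory*, 32, 172–175.

Tang, P., & Lin, F. (2009). Computer-aided proofs of Arrow's and other impossibility theorems. *Artificial Intelligence*, 173, 1041–1053.

Wittocx, J., Mariën, M., & Denecker, M. (2010). Grounding FO and FO(ID) with bounds. *Journal of Artificial Intelligence Research*, 38, 223–269. arXiv:1401.3840.
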